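# AN ASCENDING-PRICE ALGORITHM FOR APPROXIMATING THE VON NEUMANN BALANCED GROWTH PATH IN PARALLEL

Claude

*Autonomous unpublished manuscript*

THE MAXIMAL EXPANSION FACTOR of the von Neumann model, in the version of Gale [8], was obtained by Bose and Bose [2] as the limit of a bisection that solves a linear programming (LP) problem at each step. This note replaces the LP problem by a deterministic auction, each round of which needs only matrix-vector products. The result is an exactly feasible balanced path whose expansion factor is within a factor $1+\varepsilon$ of the maximum. Let there be $m$ commodities and $N$ nonzero coefficients. Under von Neumann's condition that every activity uses or produces every commodity, and also for a class of well-connected sparse models, the algorithm takes about $\sqrt m/\varepsilon^2$ rounds and about $N/\varepsilon^2$ operations *in all*.¹ For fixed $\varepsilon$, it thus needs hardly more work than reading the data, and its parallel time is about $\sqrt m$. For an arbitrary model of Gale's type, both bounds are multiplied by at most about $m$. The gain is at moderate accuracy, since LP methods depend only logarithmically on $1/\varepsilon$.

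The idea is as follows. Prices only rise, so each is revised only a few times, and this limits the work. The revisions might, however, come one at a time, and we do not wait for them to end. We average the intensities over the rounds, leaving out every round in which some shortage is worth more than a threshold $Y$. The number of rounds left out is at most proportional to $m/Y$, while a number proportional to $Y$ suffices to make good the smaller shortages. Balancing the two gives the square root.

¹ "About" suppresses powers of the logarithms of the dimensions, of $1/\varepsilon$, and of the ratio $\kappa$ defined below. We count arithmetic operations and comparisons, not bit operations; a few square roots and logarithms are used to set parameters. Logarithms are natural, and the constants in $O(\cdot)$ are absolute.

To state the problem, let $A$ and $B$ be the non-negative $m\times n$ input and output matrices, with no zero column in $A$ and no zero row in $B$. For a semi-positive intensity vector $x$, put

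$$(1)\qquad g(x)=\max\{\alpha: Bx\geqslant\alpha Ax\}.$$

It is known that $g$ attains a maximum, $\alpha^*$ [8, pp. 310–316]. Dividing each matrix by its least positive entry multiplies $g$ by a constant, so we may assume that all positive entries lie in $[1,\kappa]$. Write $M=(m+n)\kappa$, and let $e$ be a vector of ones. Since $Be\geqslant Ae/M$ and $eB\leqslant MeA$,

$$(2)\qquad 1/M\leqslant g(e)\leqslant\alpha^*\leqslant M.$$

The algorithm is given an accuracy $\varepsilon\in(0,1]$, a number $R\geqslant1$, and an integer $d$ with $0\leqslant d<m$. A semi-positive $z$ will be called *admissible* if $Bz$ has at most $d$ zero components and its positive components are within a factor $R$ of one another. The theorem below supplies suitable values of $R$ and $d$ for every model. Put

$$(3)\qquad \delta=\varepsilon/14,\qquad Q=10M^2/\delta,\qquad D=\log(Q^3R),\qquad \bar D=D+d\log Q,$$

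and $\Lambda=\log(mnD/\varepsilon)$. Let $k$ be the least positive integer with $(1+\delta)^k\geqslant3mnDk$, and put

$$(4)\qquad \sigma=\delta/(8k),\qquad Y=\sqrt{mD/\bar D},\qquad \mu=\sigma/(3Y).$$

Then $k\geqslant2$, $k=O(\Lambda/\varepsilon)$, and $1/\sigma=O(\Lambda/\varepsilon^2)$. Also $\bar D\leqslant mD$, so $Y\geqslant1$.

The auction is run at a trial factor $\alpha\in[1/M,M]$. Given a row vector $p$ of prices, define the revenue, cost, rate of return, and desired intensity of activity $j$ by

$$(5)\qquad v_j=(pB)_j,\qquad c_j=1+\alpha(pA)_j,\qquad r_j=\frac{v_j}{c_j},\qquad \xi_j=\frac{r_j^{\,k-1}}{nc_j}.$$

At the start all commodities are *in play*, all activities are *open*, and every price is $1/M$. Each activity *posts* the intensity $x_j=\xi_j$. We also keep an $n$-vector $w$, initially zero, and a scalar $\tau$, initially $1/M$. A *round* has five steps.

(i) Form $y=(1+\delta)Bx-\alpha Ax$. A commodity $i$ in play is *scarce* if $p_iy_i<1$.

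(ii) If $p_iy_i<-Y$ for some $i$ in play, the round is *uncounted*. Otherwise it is *counted*: add $\mu\tau x$ to $w$, and then multiply $\tau$ by $1+\mu$.

(iii) In either case, multiply the price of every scarce commodity by $1+\sigma$.

(iv) Remove from play every commodity whose price exceeds $QR$. Close every activity that uses or produces it. A closed activity has $x_j=\xi_j=0$ from then on.

(v) If more than $d$ commodities have been removed in all, stop with *failure*. Otherwise, if $\tau\geqslant3RQ^{d+2}$, stop with *success*. Otherwise, every open activity whose $v_j$ or $c_j$ exceeds $1+\sigma$ times its value at the activity's last posting posts $x_j=\xi_j$ anew.

Prices never exceed $2QR$, so each grows by a factor of at most $2MQR\leqslant\exp D$. Our first lemma bounds the rates of return and the number of uncounted rounds.

LEMMA 1: *At all times, $r_j\leqslant1+\delta$ for every open activity. There are at most $12mD/(\sigma Y)$ uncounted rounds.*

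PROOF: Let $\Phi=\sum r_j^k/(nk)$, summed over the open activities. Initially $r_j\leqslant1$, so $\Phi\leqslant1$. Closing activities cannot increase $\Phi$.

Consider a round with a nonempty set $I$ of scarce commodities. Carry out step (iii) continuously, with $p_i(t)=p_i\exp t$ for $i\in I$ and $0\leqslant t\leqslant\ell$, where $\ell=\log(1+\sigma)$. With dots for derivatives in $t$,

$$\dot\Phi=\sum_j\xi_j(\dot v_j-\dot c_j)+\sum_j(1-r_j)\xi_j\dot c_j.$$

We have $0\leqslant\dot c_j\leqslant c_j$, and $\xi_jc_j\leqslant1/n$ whenever $r_j<1$. The second sum is therefore at most $1$, and

$$(6)\qquad \dot\Phi\leqslant1+\sum_{i\in I}p_i(t)\,(B\xi-\alpha A\xi)_i.$$

Throughout the step, $v_j$ and $c_j$ lie between their values at the last posting and $(1+\sigma)^2$ times those values. Hence $x/\lambda\leqslant\xi\leqslant\lambda x$, where $\lambda=(1+\sigma)^{2k}$. Since $\lambda^2\leqslant\exp(\delta/2)\leqslant1+\delta$, it follows that $B\xi-\alpha A\xi\leqslant y/\lambda$.

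Moreover, $p_i/2\leqslant p_i(t)/\lambda\leqslant p_i$. Thus every term of the sum in (6) is at most $1$, and in an uncounted round some term is at most $-Y/2$. So $\Phi$ rises by at most $2\ell|I|$ in any round, and by at most $2\ell|I|-\ell Y/2$ in an uncounted one.

The sum of $\ell|I|$ over the rounds is the total increase of $\sum_i\log p_i$, which is at most $mD$. Consequently, after $u$ uncounted rounds,

$$0\leqslant\Phi\leqslant3mD-u\ell Y/2.$$

This gives $r_j^k\leqslant3mnDk\leqslant(1+\delta)^k$. Since $\ell\geqslant\sigma/2$, it also gives the bound on $u$. *Q.E.D.*

The vector $w$ may still show small deficits in the removed commodities. The next lemma eliminates them.

LEMMA 2: *Let $\alpha\in[1/M,M]$ and $w\geqslant0$ satisfy $\alpha Aw\leqslant(1+\delta)Bw+e$. Suppose that at most $d$ components of $Bw$ are less than $Q^{d+1}$. Then, by setting to zero the components of $w$ below a suitable threshold, one obtains a semi-positive $z$ with $g(z)\geqslant\alpha/(1+\delta)^2$, whose positive components are at least $1$.*

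PROOF: One of the $d+1$ intervals $[Q^t,Q^{t+1})$, $t=0,\dots,d$, contains no component of $Bw$. Fix such a $t$. Let $z_j=w_j$ if $w_j\geqslant3MQ^t$, and $z_j=0$ otherwise. Then

$$(7)\qquad B(w-z)\leqslant3M^2Q^te.$$

As $d<m$, some component of $Bw$ is at least $Q^{d+1}>3M^2Q^t$, so $z\ne0$.

Suppose $(Az)_i>0$. Then $\alpha(Aw)_i\geqslant3Q^t$, and the hypothesis gives $(Bw)_i\geqslant Q^t$. By the choice of $t$, $(Bw)_i\geqslant Q^{t+1}$. Hence $(Bz)_i\geqslant7M^2Q^t/\delta$, by (3) and (7). Using (7) again,

$$\alpha(Az)_i\leqslant(1+\delta)(Bz)_i+6M^2Q^t+1\leqslant(1+2\delta)(Bz)_i.$$

Since $1+2\delta\leqslant(1+\delta)^2$, the bound on $g(z)$ follows. *Q.E.D.*

We can now show that the auction is an approximate test of the trial factor, and that it ends early.

LEMMA 3: *(a) The auction stops within $18\sqrt{mD\bar D}/\sigma$ rounds. (b) If it succeeds, $w$ satisfies the hypotheses of Lemma 2. (c) If it fails, every admissible $z$ has $g(z)<(1+\delta)^2\alpha$.*

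PROOF: (a) The scalar $\tau$ starts at $1/M$ and stays below $6RQ^{d+2}$. It therefore grows by a factor of at most $6MRQ^{d+2}\leqslant\exp\bar D$. The number of counted rounds is thus at most $\bar D/\log(1+\mu)\leqslant6Y\bar D/\sigma$. Add the bound of Lemma 1 and substitute for $Y$.

(b) Put $W=(1+\delta)Bw-\alpha Aw+e$. We claim that, after step (iii) of each round,

$$(8)\qquad W_i\geqslant\tau/p_i\quad\text{for every }i\text{ in play}.$$

At the start both sides equal $1$. An uncounted round leaves $W$ and $\tau$ unchanged and lowers no price. In a counted round, $W_i$ changes by $\mu\tau y_i$, where $\tau$ and $p_i$ now denote the values at the beginning of the round. If $i$ is not scarce, then $y_i\geqslant1/p_i$, and the new $W_i$ is at least $(1+\mu)\tau/p_i$, as required. If $i$ is scarce, then $y_i\geqslant-Y/p_i$ because the round is counted, and the new $W_i$ is at least

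$$\Bigl(1-\frac\sigma3\Bigr)\frac{\tau}{p_i}\geqslant\frac{(1+\mu)\tau}{(1+\sigma)p_i}.$$

Here we used $(1-\sigma/3)(1+\sigma)\geqslant1+\sigma/3\geqslant1+\mu$. This proves (8).

Once a commodity is removed, its component of $W$ no longer changes. Hence $W\geqslant0$, which is the first hypothesis of Lemma 2. At success, each commodity still in play has $p_i\leqslant QR$, so that

$$2(Bw)_i+1\geqslant W_i\geqslant3Q^{d+1},$$

and $(Bw)_i\geqslant Q^{d+1}$. At most $d$ commodities have been removed, so the second hypothesis holds too.

(c) Let $z$ be admissible, with $Bz\geqslant(1+\delta)^2\alpha Az$, and let $P=\{i:(Bz)_i>0\}$. An activity with $z_j>0$ uses and produces only commodities in $P$. It therefore stays open as long as all of $P$ is in play. During that time, Lemma 1 gives

$$pBz\leqslant(1+\delta)(ez+\alpha pAz)\leqslant(1+\delta)ez+pBz/(1+\delta).$$

Every column sum of $A$ is at least $1$, so

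$$\delta\,pBz\leqslant(1+\delta)^2ez\leqslant(1+\delta)^2eAz\leqslant eBz/\alpha\leqslant M^2\max_i(Bz)_i.$$

Hence $p_i\leqslant M^2R/\delta\leqslant QR$ for all $i\in P$. This holds in particular just before each step (iv), so no member of $P$ is ever removed. At most $d$ commodities lie outside $P$, and the auction cannot fail. *Q.E.D.*

A round can be carried out with the four products $pA$, $pB$, $Ax$, and $Bx$. It is much cheaper, however, to update these products than to recompute them.

LEMMA 4: *The auction, together with the truncation of Lemma 2, can be carried out in $O(ND\Lambda/\sigma)$ operations, arranged in $O(\sqrt{mD\bar D}\,\Lambda/\sigma)$ parallel steps.*

PROOF: Keep the vectors $v$, $c$, and $y$, and a list of the scarce commodities. When a price rises, update $v$ and $c$ along the nonzero entries of its row. When an activity posts or closes, update $y$ along the nonzero entries of its column. The tests in (i)–(v) need be applied only to the scarce commodities and to the commodities and activities just updated.

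To maintain $w$, keep the running total of $\mu\tau$ over the counted rounds. Just before $x_j$ changes, and once at the end, add to $w_j$ the product of $x_j$ and the increase in this total since $x_j$ was last set.

Each $p_i$, $v_j$, and $c_j$ grows by a factor of at most $\exp D$. Hence each price rises $O(D/\sigma)$ times, and each activity posts $O(D/\sigma)$ times. Each removal or closure occurs only once. The nonzero entries are therefore visited $O(ND/\sigma)$ times in all. By Lemma 3, the number of rounds is also $O(ND/\sigma)$, since $\bar D\leqslant mD$ and $m\leqslant N$.

A posting needs $O(\log k)=O(\Lambda)$ multiplications. The updates of a round are listed by prefix sums, sorted by row or column, and added. For $s$ updates this takes $O(s\Lambda)$ operations in $O(\Lambda)$ parallel steps, since $s$ numbers can be sorted by $s$ processors in $O(\log s)$ steps [7]. The initialization and the truncation take $O(N\Lambda)$ operations in $O(\Lambda)$ steps in the same way. *Q.E.D.*

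It remains to vary the trial factor. Start with $L_0=1/M$, $U_0=M$, and the *incumbent* path $\hat x=e$. Given $L_h$ and $U_h$, run the auction at

$$(9)\qquad \alpha_{h+1}=\sqrt{L_hU_h},$$

and put

$$(10)\qquad (L_{h+1},U_{h+1})=\begin{cases}(\alpha_{h+1},\,U_h)&\text{on success},\\ (L_h,\,\alpha_{h+1})&\text{on failure}.\end{cases}$$

On success, the vector given by Lemma 2 becomes the incumbent. Stop as soon as $U_h\leqslant(1+\delta)L_h$, and return $\hat x$.

To describe one useful choice of $R$ and $d$, call commodity $i'$ a *companion* of $i$ if every activity producing $i$ uses or produces $i'$. For an integer $\Delta\geqslant1$, call the model *$\Delta$-connected* if every commodity can be reached from every other in at most $\Delta$ moves from a commodity to one of its companions. Von Neumann's condition [14], that all entries of $A+B$ be positive, gives $\Delta=1$. A model with only $O(m+n)$ nonzero coefficients can have $\Delta=O(\log m)$.

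THEOREM: *For any model and any $\varepsilon$, $R$, and $d$ as above, the algorithm returns a semi-positive $\hat x$ with $g(\hat x)\geqslant g(z)/(1+\delta)^5$ for every admissible $z$. It takes*

$$O\bigl(\sqrt{mD\bar D}\;\varepsilon^{-2}\Lambda^2\bigr)\ \text{rounds}\qquad\text{and}\qquad O\bigl(ND\,\varepsilon^{-2}\Lambda^3\bigr)\ \text{operations},$$

*and these operations can be arranged in $O(\sqrt{mD\bar D}\,\varepsilon^{-2}\Lambda^3)$ parallel steps. Furthermore,*

$$(11)\qquad \alpha^*/(1+\varepsilon)\leqslant g(\hat x)\leqslant\alpha^*$$

*in each of the following cases:*

*(a) Some maximal path is admissible.*

*(b) The model is $\Delta$-connected, $R=M^{2\Delta}$, and $d=0$. Here $D=\bar D=O(\Delta\log(M/\varepsilon))$.*

*(c) The model is arbitrary, $R=Q^m$, and $d=m-1$. Here $D\leqslant\bar D=O(m\log(M/\varepsilon))$.*

PROOF: By (2) and Lemmas 2 and 3, at every stage

$$g(\hat x)\geqslant L_h/(1+\delta)^2\qquad\text{and}\qquad g(z)\leqslant(1+\delta)^2U_h$$

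for all admissible $z$. The stopping rule then gives the first assertion. Each auction halves $\log(U_h/L_h)$, which starts at $2\log M$, so there are $O(\Lambda)$ auctions. The three bounds follow from Lemmas 3 and 4 and from $1/\sigma=O(\Lambda/\varepsilon^2)$.

Since $(1+\delta)^7\leqslant\exp(\varepsilon/2)\leqslant1+\varepsilon$, (11) holds whenever some admissible $z$ has $g(z)\geqslant\alpha^*/(1+\delta)^2$. This covers (a). For the other two cases, let $x^*$ be a maximal path.

In case (b), $Ax^*\leqslant MBx^*$ by (2). If $i'$ is a companion of $i$, then

$$(1+M)(Bx^*)_{i'}\geqslant((A+B)x^*)_{i'}\geqslant\sum_{j:\,b_{ij}>0}x_j^*\geqslant(Bx^*)_i/\kappa.$$

Now $(1+M)\kappa\leqslant M^2$. Starting from the largest output, we find that every output is at least $M^{-2\Delta}$ times as large. Thus $x^*$ is admissible.

In case (c), scale $x^*$ so that its largest output is $Q^m$, and apply Lemma 2 with $w=x^*$ and $\alpha=\alpha^*$. The resulting $z$ has $g(z)\geqslant\alpha^*/(1+\delta)^2$. It has at least one positive output, and all its positive outputs lie in $[1,Q^m]$, so it is admissible. *Q.E.D.*

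Letting $\varepsilon$ tend to zero in case (c) gives, under the assumptions of [2], feasible paths whose expansion factors converge to $\alpha^*$, with no LP problem or linear system solved on the way.

Let us set these bounds beside earlier ones. Both Bose and Bose [2] and Hamburger, Thompson, and Weil [9] pay one LP problem for each step of the bisection. Methods of Dinkelbach's type converge superlinearly under regularity conditions [1], again with one LP problem per step. Nesterov and Nemirovskii [13] and Ye [17] gave polynomial interior-point methods. For $t$ binary digits and data of length $L$, Ye's method solves $O((m+n)(L+t\min(m,n)))$ linear systems.

One can also combine bisection with recent LP algorithms. Apart from logarithmic factors, including the logarithm of the range and precision required, these take $(m+n)^{\omega+o(1)}$ expected operations, where $\omega\geqslant2$ is the exponent of matrix multiplication [10], or $mn+m^{2.5}$ operations when $n\geqslant m$ [3].² The method of Lee and Sidford [11] takes on the order of $\sqrt{\min(m,n)}$ iterations, with the same proviso, but solves linear systems at each. First-order methods for matrix games avoid linear systems, but their guarantees are additive, and converting them directly into (11) costs a power of $\kappa$ even when $A$ and $B$ are positive.

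² A strongly polynomial LP algorithm, of high degree, has also been announced [16].

Suppose now that $\varepsilon$ is fixed, that $\kappa$ is polynomial in the dimensions, and that $\Delta$ is at most a power of their logarithm. The theorem then attains a square-root iteration count with matrix-vector products alone, and at the same time with nearly linear total work. For a sparse square model the work falls from about $m^\omega$ to about $m$. We know of no published algorithm for this problem that combines these properties. On the other hand, the LP bounds are better when $\varepsilon$ is very small, and we do not claim that $\sqrt m$ rounds are necessary.

The factor $N$ in the work is necessary. Let $m=n$, and let $A$ and $B$ consist of ones, except that each row of $B$ may contain one entry $n+1$. Then $\alpha^*\geqslant2$ if every row has such an entry, and $\alpha^*=1$ otherwise. The large entry of a row may always be the last one inspected. Hence, for $\varepsilon<1$, a deterministic algorithm reporting a number between $\alpha^*/(1+\varepsilon)$ and $\alpha^*$ must in the worst case read all of $B$.

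Several ingredients have precedents. Burley [5] proposed computing von Neumann paths by simulated market adjustment. Monotone multiplicative increases controlled by a potential were used for packing and covering problems by Luby and Nisan [12] and Young [18], and the postponement of updates follows Young [19]. Averaging the responses to changing prices is standard [15]. Charging exceptional rounds to a potential is akin to the width reduction of Christiano et al. [6], and the price ceiling resembles the one used for energy games by Brim et al. [4]. What yields the square root here is the combination of Lemma 1 with the invariant (8).

Consider finally the price problem, which asks for the least $\beta$, say $\beta^*$, such that $pB\leqslant\beta pA$ for some semi-positive $p$. As observed in [2], $1/\beta^*$ is the maximal expansion factor of the model with input matrix $B'$ and output matrix $A'$, the primes denoting transposes. Our theorem applies to that model, with $m$ and $n$ interchanged. In each of its three cases, it gives prices whose interest factor is at most $(1+\varepsilon)\beta^*$.

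Under von Neumann's condition no second computation is needed. Take $R=M^2$ and $d=0$, and let $p$ be the final price vector of an auction that fails at $\alpha$. All activities were open through the last step (iii), and some price exceeds $Q$. Since every entry of $A+B$ is at least $1$, Lemma 1 and $\alpha\geqslant1/M$ give, for every $j$,

$$Q<(pA)_j+(pB)_j\leqslant2+(M+2)\,\alpha(pA)_j.$$

Hence $\alpha(pA)_j\geqslant1/\delta$, and Lemma 1 now gives $pB\leqslant(1+\delta)^2\alpha\,pA$.

Let $\hat p$ be the price vector of the last failed auction, or $e$ if none failed. At termination $U_h\leqslant(1+\delta)^3g(\hat x)$. Writing $\hat\alpha=g(\hat x)$, we therefore have

$$(12)\qquad B\hat x\geqslant\hat\alpha A\hat x,\qquad \hat pB\leqslant(1+\varepsilon)\hat\alpha\,\hat pA.$$

Since $\hat pA$ is positive, multiplying the second inequality by a maximal path gives $\alpha^*\leqslant(1+\varepsilon)\hat\alpha$. Under von Neumann's condition $\beta^*=\alpha^*$ [14]. In this case, then, a single run delivers both the path and the prices, and the two inequalities in (12) certify that each is within a factor $1+\varepsilon$ of optimal.
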